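# CRITICAL KERNELS FOR SUPERIORIZATION WITH AND WITHOUT RESTARTS: STRONGLY CONVEX TARGETS MINIMIZED AT A SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superiorized algorithm tries perturbations of lengths $a,ac,ac^2,\dots$, keeps those that lower a target function, and may restart the lengths every $W$ iterations. We ask which kernels $c$ force linear convergence, however slow the basic algorithm is. We assume that the target is smooth and strongly convex with condition number $\kappa$, that the basic steps do not increase the distance to its minimizer, that $a$ is at least the initial distance, and that the directions are normalized negative gradients. As $\kappa\to\infty$ there is a sharp threshold. Without restarts it is $1-c\sim6\sqrt3\,\kappa^{-3/2}$. With restarts and one perturbation per iteration we find it for every $W$: it rises from $2/\kappa$ for short windows to $(6\sqrt3)^{1/2}\kappa^{-3/4}$ for long ones. For smaller kernels there are split monotone variational inclusions on which superiorizing the forward-backward algorithm gains at most a constant factor. With one perturbation per iteration, restarts improve the best worst-case convergence factor from $1-(6\sqrt3+o(1))\kappa^{-3/2}$ to $1-(2+o(1))/\kappa$. For $\kappa=1$ we compute the thresholds exactly.

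**Keywords.** Superiorization; Restarted perturbations; Linear convergence; Forward-backward algorithm; Split monotone variational inclusion problem.

## 1. Introduction

For $i=1,2$, let $B_i$ be a maximal monotone operator and $C_i$ a $\nu_i$-inverse strongly monotone operator on a real Hilbert space $H_i$. Given a bounded linear map $A:H_1\to H_2$, the split monotone variational inclusion problem asks for a point of

$$\Omega=\{x\in H_1:\ 0\in(B_1+C_1)x,\ \ 0\in(B_2+C_2)Ax\}.\tag{1.1}$$

Put $U=J^{B_1}_\lambda(I-\lambda C_1)$ and $T=J^{B_2}_\varsigma(I-\varsigma C_2)$, where $J$ denotes the resolvent and $0<\lambda,\varsigma<2\min\{\nu_1,\nu_2\}$. Moudafi [1] obtained weak convergence by iterating $U(I+\gamma A^*(T-I)A)$. Zheng and Guo [2] obtained strong convergence for a viscosity version with inertia and scaling. With these last two features switched off, their method is

$$x_{n+1}=S_nx_n,\qquad S_n=\alpha_nf+(1-\alpha_n)U\big(I+\gamma_nA^*(T-I)A\big),\tag{1.2}$$

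where $f$ is a contraction, $0<\alpha_n<1$ and $0<\gamma_n<\|A\|^{-2}$.

Superiorization [3, 4] inserts $N$ perturbations before each step of such a basic algorithm, in order to lower a target function $\Phi$. Their lengths are taken from a sequence $ac^l$, whose ratio $c$ is called the kernel. A length that fails to lower $\Phi$ is discarded, and the counter $l$ only moves forward. Aragón-Artacho, Censor, Gibali and Torregrosa-Belén [5] proposed to reset the counter periodically, and observed large gains in computations.

Both versions are applied in [2]. Summable perturbations do not change the limit of the viscosity method, so the benefit sought there is speed. The experiments use a target that is minimized at the solution, and they record iteration counts for various values of $c$, $N$ and the restart window $W$. No rate is proved. This suggests the following question.

*If the target is minimized at a solution, for which $c$, $N$ and $W$ does superiorization guarantee linear convergence, and what do the restarts contribute?*

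The closest results that we know are of two kinds. Bargetz, Reich and Zalas [6] studied how far the linear rate of string-averaging projection methods survives perturbation and superiorization. There the rate is supplied by the basic algorithm. The more recent results of Barshad and Censor [7, 8] concern convergence and the target value at the limit.

On the other hand, Shor [9] and Goffin [10] analyzed normalized subgradient steps of lengths $ac^n$, with no descent test and no restarts. For a smooth strongly convex function with large condition number $\kappa$, their theory gives linear convergence for suitable $a$ when $1-c\le2/(\kappa+1)$. We borrow their idea of trapping the iterate in a ball whose radius is proportional to the step length. We know of no earlier analysis of what rejected trials and restarts do to this threshold.

We answer the question for smooth strongly convex targets, normalized gradient directions, basic steps that do not increase the distance to the minimizer $x^*$ of $\Phi$, and $a\ge\|x_0-x^*\|$. This covers (1.2) when $x^*\in\Omega$ and $f(x^*)=x^*$. For fixed $N$ and $\kappa\to\infty$, the largest admissible value of $1-c$ behaves as follows.

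| Scheme | Threshold for $1-c$ |
|---|---|
| no restarts | $6\sqrt3\,\kappa^{-3/2}$ |
| $W\ll\kappa^{1/2}$ and $N=1$ | $2\kappa^{-1}$ |
| $\kappa^{1/2}\ll W\ll\kappa^{3/4}$ | $6\sqrt3\,NW\kappa^{-3/2}$ |
| $W\gg\kappa^{3/4}$ | $(6\sqrt3)^{1/2}\kappa^{-3/4}$ |

Thus the descent test costs a factor of order $\sqrt\kappa$ against the Shor–Goffin threshold. Short windows recover this loss, and long windows replace the first threshold by its square root. The examples that prove these thresholds sharp are instances of (1.2).

Section 2 contains the tools, chiefly an estimate for rejected lengths. Section 3 states the algorithms and the theorems and proves the convergence estimates. Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\Phi:H\to\mathbb R$ is continuously differentiable. The symbol $o(1)$ refers to $\kappa\to\infty$.

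**Definition 2.1.** If $\nabla\Phi(x)\ne0$, put $v(x)=-\nabla\Phi(x)/\|\nabla\Phi(x)\|$. A length $t>0$ is *accepted* at $x$ if $\Phi(x+tv(x))<\Phi(x)$, and *rejected* otherwise. If $\nabla\Phi(x)=0$, put $v(x)=0$ and regard every length as accepted.

At each point, all sufficiently small lengths are accepted.

**Definition 2.2.** For $\kappa\ge1$, we write $\Phi\in\mathcal F_\kappa$ if, for some $m>0$, $\Phi$ is $m$-strongly convex and $\nabla\Phi$ is $\kappa m$-Lipschitz. We call $\Phi$ *normalized* if $m=1$, its minimizer is $0$, and $\Phi(0)=0$.

Normalizing does not affect directions or acceptance, so we do it in all proofs involving $\mathcal F_\kappa$. The change of scale $\Phi\mapsto s^{-2}\Phi(s\,\cdot)$ preserves the normalization. Put

$$\eta=\frac{2\sqrt\kappa}{\kappa+1},\qquad K=\frac{\kappa}{3\sqrt3}+2 .$$

**Lemma 2.3.** ([11, Section 2.1]) *Let $\Phi\in\mathcal F_\kappa$ be normalized and $g=\nabla\Phi(x)$. For $y\in H$ and $0\le s\le1$,*

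$$\Phi(y)\le\Phi(x)+\langle g,y-x\rangle+\tfrac\kappa2\|y-x\|^2,\qquad \Phi(sy)\le s\Phi(y)-\tfrac12s(1-s)\|y\|^2,\tag{2.1}$$

$$\Phi(x)\ge\tfrac12\|x\|^2,\qquad\langle g,x\rangle\ge\|x\|^2,\qquad(\kappa+1)\langle g,x\rangle\ge\kappa\|x\|^2+\|g\|^2 .\tag{2.2}$$

For $x\ne0$, let $\chi(x)=\langle g,x\rangle/(\|g\|\|x\|)$. The last inequality gives $\chi(x)\ge\eta$, and hence

$$\|x+tv(x)\|^2=\|x\|^2-2\chi(x)t\|x\|+t^2\le\|x\|^2-2\eta t\|x\|+t^2 .\tag{2.3}$$

The next lemma is the source of the sharp constants.

**Lemma 2.4.** *Let $\Phi\in\mathcal F_\kappa$ be normalized, and let $t$ be rejected at $x$. Write $g=\nabla\Phi(x)$, $\chi=\chi(x)$ and $p=t/\|x\|$. Then*

(i) $\|g\|\le\kappa t/2$;

(ii) *if $p<1$, then* $\kappa p\,\chi(1-\chi^2)\ge2(1-p)^2$;

(iii) $\|x\|\le Kt$.

*Proof.* By (2.1), $0\le-t\|g\|+\kappa t^2/2$, which is (i).

For (ii), rescale so that $\|x\|=1$ and $t=p$. The vector $z=v(x)+\chi x$ is orthogonal to $x$, and $\|z\|^2=1-\chi^2$. Since $\chi\|g\|\ge1$ by (2.2),

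$$\langle g,z\rangle=-\|g\|(1-\chi^2)\le-\frac{1-\chi^2}{\chi}.$$

Put $s=1-p\chi\in(0,1)$ and $y=x+(p/s)z$. Then $x+pv(x)=sy$ and $\|y\|\ge1$. The two inequalities in (2.1) give

$$0\le\Phi(sy)-\Phi(x)\le-p\chi\Phi(x)-\frac{sp\chi}2-\frac{p(1-\chi^2)}\chi+\frac{\kappa p^2(1-\chi^2)}{2s}.$$

As $\Phi(x)\ge1/2$ and $s\le1$, the first three terms on the right add up to at most $-sp/\chi$. Therefore $\kappa p\chi(1-\chi^2)\ge2s^2\ge2(1-p)^2$.

Part (iii) is clear if $p\ge1$. Otherwise, (ii) and $\chi(1-\chi^2)\le2/(3\sqrt3)$ give $\kappa p\ge3\sqrt3(1-2p)$, that is, $1/p\le K$. □

**Lemma 2.5.** (i) *If $x^*\in\Omega$ and $f(x^*)=x^*$, then the operators in (1.2) satisfy $\|S_nx-x^*\|\le\|x-x^*\|$ for all $x$.*

(ii) *For every $\rho$-contraction $S:H\to H$, $\rho<1$, there is an instance of (1.2) with $S_n=S$ for all $n$.*

*Proof.* (i) The maps $U$ and $I+\gamma_nA^*(T-I)A$ are nonexpansive and fix the points of $\Omega$; see [1] or [2, Lemma 2.3]. So $S_n$ is nonexpansive and fixes $x^*$.

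(ii) If $d=x-y$ and $d'=Sx-Sy$, then $\|d'\|\le\rho\|d\|$ and

$$(1+\rho)\langle d-d',d\rangle-\|d-d'\|^2=\rho\|d\|^2+(1-\rho)\langle d',d\rangle-\|d'\|^2\ge0 .$$

Thus $C_1=I-S$ is $(1+\rho)^{-1}$-inverse strongly monotone. Take $A=I$, $B_1=B_2=C_2=0$, $\lambda=\varsigma=1$ and $f=S$. □

The threshold with restarts is expressed by the function

$$\Gamma(\omega)=\inf_{0<\chi<1}h(\chi,\omega),\qquad h(\chi,\omega)=\frac{2(\chi+2\omega)}{\chi(1-\chi^2)},\qquad\omega\ge0 .\tag{2.4}$$

**Lemma 2.6.** (i) *$\Gamma$ is nondecreasing, $\Gamma(\omega)\to\Gamma(0)=2$ as $\omega\to0$, and*

$$2+6\sqrt3\,\omega\le\Gamma(\omega)\le3+6\sqrt3\,\omega .$$

(ii) *For $0<\chi_0<1$ and $\omega\ge0$ there is $\chi\in[\chi_0,1)$ with $h(\chi,\omega)\le\Gamma(\omega)/(1-\chi_0^2)$.*

*Proof.* (i) Monotonicity is clear, and the lower bound follows from $\chi(1-\chi^2)\le2/(3\sqrt3)$. Take $\chi=1/\sqrt3$ for the upper bound, and a small fixed $\chi$ for the limit.

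(ii) For $\chi\le\chi_0$ we have $h(\chi,\omega)\ge2(1+2\omega/\chi_0)=(1-\chi_0^2)h(\chi_0,\omega)$. So a minimizer of $h(\cdot,\omega)$ over $[\chi_0,1)$ has the required property. □

## 3. Algorithms and the Rate Analyses

We describe the two algorithms in Subsection 3.1 and find their thresholds in Subsections 3.2 and 3.3. Subsection 3.4 treats the target used in the experiments of [2].

### 3.1. The superiorized algorithms

Let $S_n:H\to H$ be the basic operators. Choose $x_0\in H$, $a>0$, $c\in(0,1)$ and integers $N,W\ge1$. As in [2], AlgS is the version without restarts and AlgSR is the version with restarts.

> Set $t=a$. For $n=0,1,2,\dots$:
>
> 1. (AlgSR only.) If $n=rW$ for an integer $r$, set $t=ac^r$.
> 2. Set $x=x_n$ and perform the following *perturbation* $N$ times. While $t$ is rejected at $x$, replace $t$ by $ct$. Then replace $x$ by $x+tv(x)$, and $t$ by $ct$.
> 3. Set $w_n=x$ and $x_{n+1}=S_nw_n$.

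Each test of a length is a *trial*, and the iterations $rW,\dots,(r+1)W-1$ form *window* $r$. The test is that of [2]. The restart values $ac^r$ follow the description in [5, Section 3]; the pseudocodes in [2, 5] shift this exponent by one for $r\ge1$.

Put $\sigma=c^N$ for AlgS and $\sigma=c^{1/W}$ for AlgSR. All lengths tried in iteration $n$ are at most $(a/c)\sigma^n$. We first record what happens when the limit is not a critical point of the target. Here the error is measured at both $x_n$ and $w_n$.

**Proposition 3.1.** *When $x_n\to\bar x$, write $\Delta_n=\max\{\|x_n-\bar x\|,\|w_n-\bar x\|\}$.*

(i) *If $x_n\to\bar x$ and $\nabla\Phi(\bar x)\ne0$, then $\limsup\Delta_n^{1/n}\ge\sigma$.*

(ii) *Let $Z\subset H$ be nonempty, closed and convex, and let $0\le\rho<1$. Suppose that $\|S_nx-z\|\le\|x-z\|$ and $d(S_nx,Z)\le\rho\,d(x,Z)$ for all $n$, $x\in H$ and $z\in Z$. Then $x_n$ converges to some $\bar x\in Z$, and $\limsup\Delta_n^{1/n}\le\max\{\rho,\sigma\}$.*

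*Proof.* (i) On a small ball around $\bar x$ we have $\langle\nabla\Phi(y),v(y')\rangle<0$ and $\langle v(y),v(\bar x)\rangle\ge1/2$ for all $y,y'$. Eventually all trial points lie in this ball. From then on no trial is rejected, and $2\Delta_n\ge\|w_n-x_n\|\ge t/2$, where $t$ is the first length tried in iteration $n$. This length is a fixed positive multiple of $\sigma^n$, for all large $n$ in AlgS and for all multiples of $W$ in AlgSR.

(ii) We have $\|w_n-x_n\|=O(\sigma^n)$, so $d(x_{n+1},Z)\le\rho\,d(x_n,Z)+O(\sigma^n)$. Hence $d(x_n,Z)=O(q^n)$ whenever $\max\{\rho,\sigma\}<q<1$. Also $\|x_{n+1}-w_n\|\le2d(w_n,Z)$. Thus $\|x_{n+1}-x_n\|=O(q^n)$, and the claim follows by summation. □

Suppose that (ii) applies, $\nabla\Phi\neq0$ on $Z$, $\rho<c^{1/W}$ and $NW>1$. Then the factor of $\Delta_n$ is exactly $c^{1/W}$ for AlgSR and strictly smaller for AlgS, so restarts slow the convergence down. We now turn to targets that are minimized at a solution.

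**Assumption 3.2.**

(i) $\Phi\in\mathcal F_\kappa$, with minimizer $x^*$.

(ii) $\|S_nx-x^*\|\le\|x-x^*\|$ for all $n$ and $x$.

(iii) $a\ge\|x_0-x^*\|$.

**Definition 3.3.** Fix $\kappa,c,N,W$.

(i) The *worst-case factors* $\mathcal R_{\rm S}$ and $\mathcal R_{\rm SR}$ are the suprema of $\limsup\|x_n-x^*\|^{1/n}$ over all runs of AlgS and AlgSR, respectively, that satisfy Assumption 3.2.

(ii) The algorithm *stalls* if there are a Euclidean space, a normalized quadratic $\Phi\in\mathcal F_\kappa$ and a unit vector $x_0$ with the following property. For every $\rho<1$ close enough to $1$, there is a $\rho$-contraction $S$ with $S0=0$ such that the run with $S_n=S$ satisfies $\inf_n\rho^{-n}\|x_n\|>0$ for every $a>0$.

The perturbations are summable, so both factors are at most $1$. If the algorithm stalls, its worst-case factor equals $1$. By Lemma 2.5, the bad runs are then superiorized instances of (1.2). Their unperturbed error is at most $\rho^n$, so superiorization gains at most a constant factor, however large $a$ is.

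### 3.2. The critical kernel without restarts

**Theorem 3.4.** *Fix $N\ge1$ and $\varepsilon\in(0,1)$. The following hold for all sufficiently large $\kappa$ and all $c\in(0,1)$.*

(i) *If $1-c\le(1-\varepsilon)6\sqrt3\,\kappa^{-3/2}$, then under Assumption 3.2 AlgS satisfies $\|x_n-x^*\|\le Kac^{Nn-1}$. Moreover, $\mathcal R_{\rm S}=c^N$.*

(ii) *If $1-c\ge(1+\varepsilon)6\sqrt3\,\kappa^{-3/2}$, then AlgS stalls.*

*Proof.* Part (ii) is proved in Example 4.2. For (i), put $u=K/c$. Then

$$\frac{2\eta}u-\frac1{u^2}=(12\sqrt3+o(1))\kappa^{-3/2}\ge2(1-c)\ge1-c^2$$

for large $\kappa$, which gives

$$u^2-2\eta u+1\le K^2.\tag{3.1}$$

We claim that $\|x\|\le ut$ before every trial. This is true initially, and the basic steps preserve it. A trial replaces $t$ by $ct$, so we must show that the resulting point has norm at most $Kt$.

After a rejection this is Lemma 2.4 (iii). After an acceptance we use (2.3), whose right side is convex in $\|x\|\in[0,ut]$. The new squared norm is at most $t^2\max\{1,u^2-2\eta u+1\}$, and this is at most $K^2t^2$ by (3.1). The claim follows. Since $t\le ac^{Nn}$ at the start of iteration $n$, the estimate is proved.

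Finally, take $H=\mathbb R$, $\Phi(x)=x^2/2$, $S_n=I$ and $x_0=a/(1+c)$. Every trial is accepted and sends $x$ to $-cx$. Hence

$$\mathcal R_{\rm S}\ge c^N\quad\text{for all }\kappa,\ c,\ N.\tag{3.2}$$

This completes the proof of (i). □

### 3.3. The critical kernel with restarted perturbations

Put

$$M=NW,\qquad E=\sum_{k=1}^{M-1}c^k,\qquad\omega=\frac E{\sqrt\kappa}.$$

**Theorem 3.5.** *Fix $N\ge1$ and $\varepsilon\in(0,1)$. There is $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$, $W\ge1$ and $c\in(0,1)$.*

(i) *If $\kappa(1-c)\le(1-\varepsilon)\Gamma(\omega)$, then under Assumption 3.2 AlgSR satisfies*

$$\|x_n-x^*\|\le\eta^{-1}ac^{\lfloor n/W\rfloor}.$$

*Thus $\mathcal R_{\rm SR}\le c^{1/W}$. Equality holds if, in addition, $N=1$ and $W\le\kappa/10$.*

(ii) *If $N=1$ and $\kappa(1-c)\ge(1+\varepsilon)\Gamma(\omega)$, then AlgSR stalls.*

(iii) *If $N\ge2$ and $\kappa(1-c)\ge(1+\varepsilon)(3\sqrt3N+6\sqrt3\,\omega)$, then AlgSR stalls.*

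*Proof.* Parts (ii) and (iii) are proved in Example 4.3, and the equality in (i) in Example 4.4. Here we prove the estimate in (i).

Lemma 2.6 and $E\le1/(1-c)$ give

$$\kappa(1-c)\le3+\frac{6\sqrt3}{\sqrt\kappa\,(1-c)} .$$

So $1-c=O(\kappa^{-3/4})$ with an absolute constant. All terms $o(1)$ below are therefore uniform in the parameters and in the run.

We show by induction that $\|x_{rW}\|\le ac^r/\eta$. The case $r=0$ follows from Assumption 3.2 (iii). Suppose that it holds for $r$, and rescale so that $ac^r=\eta$. Then $\|x_{rW}\|\le1$, and all lengths tried in window $r$ are at most $\eta$.

If $\|x\|\le y$, $t\le\eta$ and $y\ge\max\{1/2,\eta\}$, then (2.3) gives

$$\|x+tv(x)\|^2\le\max\{t^2,\ y^2-2\eta ty+t^2\}\le y^2 .$$

Hence, for large $\kappa$, the closed balls of radii $1$ and $c$ are invariant during the window. Both the induction step and the stated estimate follow once we show that the run enters the smaller ball by time $(r+1)W$.

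Suppose that it does not. Then every point visited in the window, including $x_{(r+1)W}$, has norm in $(c,1]$. Let $t_0,\dots,t_{M-1}$ be the accepted lengths. Let $D_k$ be the decrease of $\|x\|^2$ caused by perturbation $k$, and put $D=\sum_kD_k$. The basic steps do not increase the norm, so

$$\kappa D<\kappa(1-c^2)\le2(1-\varepsilon)\Gamma(\omega).$$

We reach a contradiction by proving that

$$\kappa D\ge(2-o(1))\Gamma(\omega).\tag{3.3}$$

By (2.3),

$$D_k\ge G(t_k),\qquad\text{where }G(t)=t(2c\eta-t)\ge(2c-1)\eta t\ \text{ for }0\le t\le\eta.\tag{3.4}$$

Put $\delta=\kappa^{-1/4}$. Taking $\chi=2\delta$ in (2.4) gives

$$\Gamma(\omega)\le(2+o(1))(1+\delta E).\tag{3.5}$$

*Case 1: no trial in the window is rejected.* Then $t_k=\eta c^k$, and (3.4) gives $\kappa D\ge(4-o(1))(1+E)$. Together with (3.5), this proves (3.3).

In the remaining cases, let $j$ be the last perturbation of the window in which a rejection occurs. Let $x$ be its starting point, and put $t=t_j$, $g=\nabla\Phi(x)$ and $\chi=\chi(x)$. The length $t/c\le\eta$ was rejected at $x$. We have $t_k\ge t$ for $k<j$ and $t_k=tc^{k-j}$ for $k>j$. So the accepted lengths other than $t_j$ can be listed as $t'_1,\dots,t'_{M-1}$ with

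$$tc^k\le t'_k\le\eta.\tag{3.6}$$

*Case 2: $t>\delta\eta$.* Lemma 2.4 (i) gives $\|g\|\le\kappa t/(2c)\le\kappa\eta/2\le\sqrt\kappa$. The function $s\mapsto\kappa/s+s$ decreases on $(0,\sqrt\kappa]$. Using (2.2) and $\|x\|>c$, we get

$$\begin{aligned}
D_j=\frac{2t\langle g,x\rangle}{\|g\|}-t^2
&\ge\frac{2c^2t}{\kappa+1}\Big(\frac\kappa{\|g\|}+\|g\|\Big)-t^2\\
&\ge\frac{2c^2t}{\kappa+1}\Big(\frac{2c}t+\frac{\kappa t}{2c}\Big)-t^2
=\frac{4c^3}{\kappa+1}-\Big(1-\frac{c\kappa}{\kappa+1}\Big)t^2 .
\end{aligned}$$

Since $t^2\le4/\kappa$, this gives $\kappa D_j\ge4-o(1)$. By (3.4) and (3.6), the other perturbations contribute at least $(2c-1)\delta\eta^2E$ to $D$. Thus $\kappa D\ge(4-o(1))(1+\delta E)$, and (3.3) follows from (3.5).

*Case 3: $t\le\delta\eta$.* As $\chi\ge\eta$, the identity in (2.3) gives $D_j\ge(2c-\delta)\chi t$. For large $\kappa$ we have $G(\eta)=(2c-1)\eta^2\ge2\delta\eta^2$. So (3.6) and the concavity of $G$ imply

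$$G(t'_k)\ge\min\{G(tc^k),G(\eta)\}\ge(2c-\delta)\eta tc^k .$$

Summing, we obtain

$$D\ge(2c-\delta)\,t\,(\chi+\eta E)\ge(2-o(1))\,t\,(\chi+2\omega).$$

Now apply Lemma 2.4 (ii) to the rejected length $t/c$. Here $p=t/(c\|x\|)\le t/c^2=o(1)$, and therefore

$$\kappa t\,\chi(1-\chi^2)\ge2c^2(1-p)^2=2-o(1).$$

In particular $\chi<1$. The last two displays give $\kappa D\ge(2-o(1))h(\chi,\omega)$, which implies (3.3). □

Call $d_\kappa$ a *threshold* if, for each $\varepsilon\in(0,1)$ and all large $\kappa$, the worst-case factor is less than $1$ when $1-c\le(1-\varepsilon)d_\kappa$ and equals $1$ when $1-c\ge(1+\varepsilon)d_\kappa$. Theorem 3.4 says that AlgS has the threshold $6\sqrt3\,\kappa^{-3/2}$.

**Corollary 3.6.** *Fix $N$ and let $W$ depend on $\kappa$. Then AlgSR has the threshold*

(i) $2/\kappa$, *if $N=1$ and $W/\sqrt\kappa\to0$;*

(ii) $6\sqrt3\,NW\kappa^{-3/2}$, *if $W/\sqrt\kappa\to\infty$ and $W/\kappa^{3/4}\to0$;*

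(iii) $(6\sqrt3)^{1/2}\kappa^{-3/4}$, *if $W/\kappa^{3/4}\to\infty$.*

*Proof.* The conditions of Theorem 3.5 are monotone in $c$, so it suffices to test them at $1-c=(1\pm\varepsilon)d_\kappa$.

In (i) we have $\omega\to0$, so $\Gamma(\omega)\to2$. In (ii) we have $M(1-c)\to0$, so $E\sim M$. In (iii) we have $c^M\to0$, so $E\sim1/(1-c)$. In the last two cases $\omega\to\infty$, and both $\Gamma(\omega)$ and $3\sqrt3N+6\sqrt3\,\omega$ are asymptotic to $6\sqrt3\,\omega$.

Consequently $\kappa(1-c)/\Gamma(\omega)$ tends to $1\pm\varepsilon$ in (i) and (ii), and to $(1\pm\varepsilon)^2$ in (iii). Apply Theorem 3.5 with $\varepsilon/2$. □

The next corollary measures the acceleration due to restarts.

**Corollary 3.7.** *Let $N=1$. Then*

$$\inf_c\mathcal R_{\rm S}=1-\frac{6\sqrt3+o(1)}{\kappa^{3/2}},\qquad\inf_{c,W}\mathcal R_{\rm SR}=1-\frac{2+o(1)}\kappa .$$

*The second formula also holds with $W$ fixed at $1$.*

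*Proof.* The first formula follows from Theorem 3.4 and (3.2). For $W=1$ we have $\Gamma(\omega)=\Gamma(0)=2$, so Theorem 3.5 (i) gives the upper bound in the second. Example 4.4 shows that $\mathcal R_{\rm SR}\ge(\kappa-1)/(\kappa+1)$ for all $c$ and $W$. □

### 3.4. The target $\frac12\|x\|^2$

For $\kappa=1$ the thresholds can be found exactly. Put

$$B=\frac1{1-c}\ \text{ for AlgS},\qquad B=\frac{1+E}{1-c}=\frac{1-c^{NW}}{(1-c)^2}\ \text{ for AlgSR}.$$

The total length of all perturbations is at most $aB$.

**Theorem 3.8.** *Let $\kappa=1$ and $\Phi(x)=\frac12\|x\|^2$.*

(i) *If $B\ge3/2$, then $\|x_n\|=O(\sigma^n)$ under Assumption 3.2. If $B<3/2$, the worst-case factor is $1$.*

(ii) *Let the $S_n$ be linear, and let $\hat x_n$ be the unperturbed sequence starting at $x_0$. Suppose that $\inf_n\rho^{-n}\|\hat x_n\|>0$ for some $\rho$ with $(3c)^N<\rho\le1$. Then, for almost every $a>0$, the ratio $\|x_n\|/\|\hat x_n\|$ for AlgS has a positive limit.*

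*Proof.* (i) A trial of length $t$ changes the norm $y$ of the current point into

$$\min\{y,|y-t|\}\le\max\{t/2,\ y-t\}.\tag{3.7}$$

In particular, the norm never increases.

Let $B\ge3/2$. If $y\le Bt$, then by (3.7) the new norm is at most $(B-1)t$. For AlgS we have $B-1=cB$, so the inequality $y\le Bt$ holds before every trial.

For AlgSR, put $\tau=ac^r$ and suppose that $\|x_{rW}\|\le B\tau$. The first $M$ trials of window $r$ have lengths $\tau,c\tau,\dots,c^{M-1}\tau$. After the first, the norm is at most $(B-1)\tau$. By (3.7), after the other $M-1$ it is at most $\max\{c/2,\ B-1-E\}\tau=cB\tau$. Hence $\|x_{rW}\|\le Bac^r$ for all $r$.

If $B<3/2$, take $H=\mathbb R$, $S_n=I$, $a=1$ and $1/2<x_0<2-B$. The first trial is accepted and leaves the norm $1-x_0>B-1$. The remaining perturbations have total length at most $B-1$, so $\inf_n|x_n|>0$.

(ii) We use the covering argument familiar from Bernoulli convolutions. The perturbations are radial, so $x_n=\xi_n\hat x_n$ with $\xi_n\in\mathbb R$. The trial of length $ac^l$ changes this scalar by

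$$-\frac{\epsilon_l\,ac^l}{\|\hat x_{n(l)}\|},\qquad\epsilon_l\in\{-1,0,1\},\qquad n(l)=\Big\lfloor\frac{\#\{k<l:\epsilon_k\ne0\}}N\Big\rfloor\le\frac lN .$$

If the run reaches $0$, all later $\epsilon_l$ vanish and the formula remains valid. Hence $\xi_n\to1-a\sum_l\epsilon_lc^l/\|\hat x_{n(l)}\|$.

The $l$-th term of this series is determined by $\epsilon_0,\dots,\epsilon_l$ and is $O(q^l)$, where $q=c\rho^{-1/N}<1/3$. The set of its sums over all sequences $(\epsilon_l)$ does not depend on $a$. For each $l$ it is covered by $3^l$ intervals of length $O(q^l)$, so it has measure zero. The limit of $\xi_n$ vanishes only if $1/a$ belongs to this set. □

So for this target the critical kernel of AlgS is $1/3$, and that of AlgSR tends to $1-\sqrt{2/3}$ as $NW\to\infty$. As for large $\kappa$, long windows replace the critical value of $1-c$ by its square root. Part (ii) shows that failure of AlgS for $c<1/3$ is typical when the basic algorithm is linear and slow.

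## 4. Examples

This section completes the proofs of Theorems 3.4 and 3.5. On $\mathbb R^2$, let

$$\varphi(\xi)=\tfrac12(\xi_1^2+\kappa\xi_2^2).$$

For $b>0$, let $e_b$ be the unit vector in the direction $(1,b/\kappa)$, and put $s_b=2(1+b^2)^{3/2}/b^2$. Note that $s_{\sqrt2}=3\sqrt3$. Write $e=e_{\sqrt\kappa}$. This is the classical extremal direction of the Kantorovich inequality, and $\chi(e)=\eta$.

The stalling examples use two directions. Along $e_b$ with $b$ moderate, only very short lengths are accepted. Along $e$, only a fraction of about $2/\sqrt\kappa$ of a perturbation reduces the error.

**Lemma 4.1.** *Let the target be $\varphi$, and let $y>0$.*

(i) *A length accepted at $ye_b$ is less than $s_by/\kappa$, and $\chi(ye_b)\le(1+b^2/\kappa)(1+b^2)^{-1/2}$.*

(ii) *Fix $N$ and $C>0$. Suppose that $N$ perturbations, each of length at most $Cy/\kappa$ and of total length $\tau$, lead from $ye$ to $w$. Then, for large $\kappa$,*

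$$\|w\|\ge\langle w,e\rangle\ge y-\eta'\tau,\qquad\eta'=\frac{2+o(1)}{\sqrt\kappa},$$

*where $\eta'$ depends only on $\kappa,N,C$. If $N=1$, this holds with $\eta'=2/\sqrt\kappa$ and without restriction on the length.*

*Proof.* (i) At $\xi=ye_b$ the gradient is $\xi_1(1,b)$, and $\xi_1\le y$. This gives the bound on $\chi$. A length $t$ is accepted exactly when $t<2\xi_1(1+b^2)^{3/2}/(1+\kappa b^2)$.

(ii) Every point visited is within $NCy/\kappa$ of $ye$. It is therefore a positive multiple of some $e_b$ with $b=(1+o(1))\sqrt\kappa$. At such a point $-\langle v,e\rangle\le1/b+1/\sqrt\kappa$. For $N=1$, only $b=\sqrt\kappa$ is used. □

**Example 4.2** (Theorem 3.4 (ii)). Take $\Phi=\varphi$, $x_0=e_{\sqrt2}$ and $Sx=\rho\langle x,e\rangle e$, where $c<\rho\le1$. By Lemma 4.1 (i), for every $a$, the accepted length number $k\ge0$ is at most $3\sqrt3\,c^k/\kappa$.

For $n\ge1$ write $x_n=y_ne$. Then

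$$\rho^{-1}y_1\ge\langle x_0,e\rangle-3\sqrt3N/\kappa=1-o(1).$$

Put $\delta=\varepsilon/(2+2\varepsilon)$, and suppose that $y_j\ge\delta\rho^j$ for $1\le j\le n$. Since $c^{Nj}\le\rho^j$, Lemma 4.1 (ii) applies to each of these iterations with $C=3\sqrt3/\delta$. It gives

$$\rho^{-n-1}y_{n+1}\ge\rho^{-1}y_1-\frac{3\sqrt3\,\eta'}\kappa\sum_{k\ge N}\rho^{-\lfloor k/N\rfloor}c^k\ge1-o(1)-\frac{3\sqrt3\,\eta'}{\kappa(1-c/\rho)} .$$

For $\rho=1$, the hypothesis on $c$ makes the right side at least $1-(1+\varepsilon)^{-1}-o(1)=2\delta-o(1)$. So it exceeds $\delta$ when $\kappa$ is large and $\rho$ is close enough to $1$. By induction, $y_n\ge\delta\rho^n$ for all $n\ge1$, and AlgS stalls. □

The argument includes $\rho=1$. In that case the basic algorithm is the orthogonal projection onto a line through the minimizer, and AlgS stays away from the minimizer for every $a$.

**Example 4.3** (Theorem 3.5 (ii) and (iii)). We first choose two numbers $b$ and $\Lambda$.

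If $N=1$, take $\chi$ from Lemma 2.6 (ii) with $\chi_0=\kappa^{-1/4}$. Put

$$b=\sqrt{\chi^{-2}-1},\qquad\Lambda=(1+\kappa^{-1/2})\chi,\qquad\eta'=2/\sqrt\kappa.$$

Then $b^2\le\sqrt\kappa$, so $\chi(e_b)\le\Lambda$. Moreover $s_b=2/(\chi(1-\chi^2))$, and hence

$$s_b(\Lambda+\eta'E)\le(1+\kappa^{-1/2})h(\chi,\omega)\le\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\Gamma(\omega).$$

If $N\ge2$, put $b=\sqrt2$ and $\Lambda=N$, and take $\eta'$ from Lemma 4.1 (ii) with $C=3\sqrt3$. Then

$$s_b(\Lambda+\eta'E)=3\sqrt3N+(6\sqrt3+o(1))\omega .$$

In both cases the hypothesis implies, for large $\kappa$, that

$$\ell:=s_b(\Lambda+\eta'E)/\kappa<1-c .$$

Let $\rho<1$ be so close to $1$ that $q:=\rho^W-\ell>c$.

Take $H=(\mathbb R^2)^W$, with blocks $x^j$ indexed modulo $W$, and put $\Phi(x)=\sum_j\varphi(x^j)$. Define

$$(Sx)^0=\rho\|x^{W-1}\|e_b,\qquad(Sx)^j=\rho\|x^{j-1}\|e\quad(1\le j<W).$$

This is a $\rho$-contraction with $\|Sx\|=\rho\|x\|$. Start at $x_0=(e_b,0,\dots,0)$. The point $x_n$ and its perturbations are supported in block $n$ modulo $W$. In that block, $x_n$ points along $e_b$ at the start of a window and along $e$ otherwise.

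Write $Y_r=\|x_{rW}\|$, and suppose that $Y_r>0$. By Lemma 4.1 (i), the accepted length number $k\ge0$ in window $r$ is at most $c^k\tau_r$, where

$$\tau_r=\min\{ac^r,\ s_bY_r/\kappa\}.$$

We claim that

$$\|x_n\|\ge\rho^WY_r-(\Lambda+\eta'E)\tau_r\ge qY_r\qquad(rW\le n\le(r+1)W).\tag{4.1}$$

The perturbations of the first iteration reduce the norm by at most $\Lambda\tau_r$. For $N=1$ this follows from $\|x+tv(x)\|\ge\|x\|-\chi(x)t$, and for $N\ge2$ from the triangle inequality.

Consider a later iteration $n$ of the window for which (4.1) is already known. Its accepted lengths are at most $cs_bY_r/\kappa\le s_b\|x_n\|/\kappa$, so Lemma 4.1 (ii) applies. The accepted lengths of all later iterations add up to at most $E\tau_r$, and each basic step multiplies the norm by $\rho$. This proves (4.1) by induction on $n$.

It follows that $Y_r\ge q^r$ for all $r$. Using (4.1) again, we get

$$Y_{r+1}\ge\rho^W(1-\zeta_r)Y_r,\qquad\zeta_r=\rho^{-W}\min\{\ell,\ (\Lambda+\eta'E)\,a\,(c/q)^r\}.$$

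The numbers $\zeta_r$ are less than $1$ and summable. Hence $\inf_r\rho^{-rW}Y_r>0$, and (4.1) gives $\inf_n\rho^{-n}\|x_n\|>0$. This holds for every $a$, so AlgSR stalls. □

**Example 4.4** (lower bounds for $\mathcal R_{\rm SR}$). Let $N=1$ and

$$\Phi(\xi)=\tfrac12\|\xi\|^2+\tfrac{\kappa-1}2\max\{\xi_2,0\}^2,\qquad S_nx=\|x\|e,\qquad x_0=ae .$$

Assumption 3.2 holds, and every $x_n$ lies on the ray through $e$, where $\chi=\eta$. By the identity in (2.3), a perturbation of any length multiplies the squared norm by at least $1-\eta^2$. Therefore

$$\mathcal R_{\rm SR}\ge\sqrt{1-\eta^2}=\frac{\kappa-1}{\kappa+1},$$

as used in Corollary 3.7.

Now let $W\le\kappa/10$, and let $\kappa$ be so large that $\eta\le1/6$. The second coordinate of $e+v(e)$ is negative, so

$$\Phi(e+v(e))=1-\eta<\frac\kappa{\kappa+1}=\Phi(e).$$

By convexity and homogeneity, every length $t\le y$ is accepted at $ye$.

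Suppose that $\|x_{rW}\|\ge\tau:=ac^r$. The first trial of window $r$ is then accepted, and it leaves a squared norm of at least $2(1-\eta)\tau^2$. Consequently,

$$\|x_{(r+1)W}\|^2\ge2(1-\eta)(1-\eta^2)^{W-1}\tau^2\ge2(1-\eta)\Big(1-\frac{4W}\kappa\Big)\tau^2\ge\tau^2 .$$

By induction, $\|x_{rW}\|\ge ac^r$ for all $r$. Thus $\mathcal R_{\rm SR}\ge c^{1/W}$, which gives the equality in Theorem 3.5 (i). □

## 5. Conclusion

Under Assumption 3.2, superiorization with gradient directions forces linear convergence when the kernel is close enough to $1$, and for smaller kernels it may gain only a constant factor. Rejected trials make the threshold for $1-c$ of order $\kappa^{-3/2}$. Restarts raise it to an order between $\kappa^{-1}$ and $\kappa^{-3/4}$. With one perturbation per iteration, restarting at every iteration gives asymptotically the best worst-case factor, while long windows admit the widest range of kernels.

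Two cases are not settled here. For $N\ge2$ and $W=O(\sqrt\kappa)$, Theorem 3.5 determines the threshold only up to a factor depending on $N$. The inertial and scaled steps of [2] need not satisfy Assumption 3.2 (ii), and our convergence estimates do not cover them.
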